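# A Short Proof That a 2-optimal Matroid Follower Is Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shi, Prokopyev and Ralphs relax a bilevel problem with binary lower-level variables by requiring only that the follower's response be optimal within Hamming distance $k$. They prove that this relaxation is exact for every $k\ge 2$ when the follower maximizes a nonnegative linear function over the independent sets of a matroid. We give a short proof of this theorem directly from the matroid axioms. Its key step uses the augmentation axiom at most twice to move two independent sets toward each other without lowering their total weight. The proof needs no sorting, tie-breaking, reduction to bases or symmetric exchange theorem. It applies to linear objectives with weights of any sign, and to followers who choose among the bases of a matroid.

## 1 Introduction

In a bilevel problem, a leader commits to a decision and a follower responds by solving an optimization problem that depends on it. Shi, Prokopyev and Ralphs [13] obtain a hierarchy of bounds for such problems by asking the follower for local optimality only. The monotonicity of their upper bounds follows from an inclusion of feasible regions. Their main structural result, and the subject of this paper, is that the hierarchy is exact from level two onward for matroid followers [13, Theorem 5].

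### 1.1 Formal Setting

Let $\mathcal X$ be the set of the leader's decisions. For $x\in\mathcal X$, let $\mathcal S(x)\subseteq\{0,1\}^n$ be the follower's feasible region. Given a row vector $\beta\in\mathbb R^n$, the follower's reaction set is

$$\mathcal R(x)=\{y\in\mathcal S(x):\ \beta y\ge\beta z\ \text{ for all } z\in\mathcal S(x)\}.$$

With row vectors $\alpha^1,\alpha^2$ describing the leader's objective, the optimistic bilevel problem is

$$\eta^*=\sup\{\alpha^1x+\alpha^2y:\ x\in\mathcal X,\ y\in\mathcal R(x)\}.\tag{BP}$$

In [13], the sets $\mathcal X$ and $\mathcal S(x)$ have mixed integer linear descriptions, $\beta\ge0$, and further assumptions ensure that optimal solutions exist. We need none of these conditions.

**Additional notation.** We identify a binary vector with its support in $[n]=\{1,\dots,n\}$ and write $\beta(Y)=\sum_{j\in Y}\beta_j$. The Hamming distance between $Y$ and $Z$ is then $|Y\triangle Z|$, the size of their symmetric difference. We abbreviate $Y\cup\{j\}$ and $Y\setminus\{j\}$ to $Y+j$ and $Y-j$.

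### 1.2 Related Work

The hierarchy was introduced in [13] and is developed further by Battista and Ralphs [2]. The fact behind its exactness, that local optima of linear functions over matroids are global, is classical; see [12, Chapters 39–40] and [8]. It can be proved in several ways.

The proof in [13] first passes to maximal independent sets, using $\beta\ge0$. It then sorts the elements of a local and a global optimum and examines the first position at which their weights differ. A more compact version of this argument compares the two sets above each weight threshold, as in the analysis of the greedy algorithm [4, 5].

Another standard route uses Brualdi's symmetric exchange theorem [3]. For bases $Y,Z$ and $i\in Z\setminus Y$, this theorem provides $j\in Y\setminus Z$ such that both $Z-i+j$ and $Y-j+i$ are bases. The deduction of optimality is then brief, but the exchange theorem needs a proof of its own, for example through spans and submodularity [6]. A recent use of this route is [1, Lemma D].

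Our argument borrows three ideas.

- Comparing the total weight of two sets before and after an exchange, and then choosing a nearest optimum, is the standard method for valuated matroids and M-concave functions [8]. Murota [9] studies weakened exchange inequalities of this kind.
- Separating equal from unequal cardinalities appears in the exchange axioms of Murota and Shioura [10].
- Choosing a lightest element in which two sets differ is the folklore device for proving that distinct weights give a unique minimum spanning tree. Oki and Schwarcz [11, Section 4] combine such a choice with a generalized multiple exchange theorem.

Our contribution is the proof of Lemma 1 below, which shows that the choice of a lightest element makes symmetric exchange unnecessary. We have not seen the theorem proved in this form, although so elementary an argument may be known informally.

### 1.3 Overview

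Section 2 defines the hierarchy and records its monotonicity. Section 3 proves the exactness theorem and compares the proof with earlier ones. Section 4 concludes. No result from the literature is used in our proofs.

## 2 The Hierarchy of Bounds

**Definition 1** ([13]). For an integer $k\ge0$, the *$k$-optimal reaction set* is

$$\mathcal R_k(x)=\{Y\in\mathcal S(x):\ \beta(Y)\ge\beta(Z)\ \text{ for all } Z\in\mathcal S(x)\text{ with }|Y\triangle Z|\le k\}.$$

Problem $(\mathrm{BP}_k)$ is obtained from (BP) by replacing $\mathcal R(x)$ with $\mathcal R_k(x)$. Its optimal value is denoted by $\eta_k^*$.

Increasing $k$ only adds inequalities to this definition. The condition is vacuous for $k=0$, and for $k\ge n$ it compares $Y$ with every feasible set. Hence

$$\mathcal S(x)=\mathcal R_0(x)\supseteq\mathcal R_1(x)\supseteq\mathcal R_2(x)\supseteq\cdots\supseteq\mathcal R(x),\tag{1}$$

with $\mathcal R_k(x)=\mathcal R(x)$ for $k\ge n$. This gives the hierarchy $\eta_0^*\ge\eta_1^*\ge\cdots\ge\eta_n^*=\eta^*$ of [13, Theorem 2].

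## 3 Matroid Followers

**Definition 2.** A *matroid* on $[n]$ is a nonempty family of subsets of $[n]$, called *independent sets*, such that:

- **(M1)** every subset of an independent set is independent;
- **(M2)** if $P$ and $Q$ are independent and $|P|<|Q|$, then $P+j$ is independent for some $j\in Q\setminus P$.

We refer to (M2) as *augmenting $P$ from $Q$*. A *basis* is a maximal independent set. By (M2), the bases are exactly the independent sets of maximum size.

### 3.1 Exactness at Level Two

We first show that two distinct feasible sets can each take a step toward the other with no loss in total weight.

**Lemma 1.** *Let $\mathcal F$ be the family of independent sets, or the family of bases, of a matroid on $[n]$, and let $\beta\in\mathbb R^n$. For any distinct $Y,Z\in\mathcal F$, there exist $Y',Z'\in\mathcal F$ such that*

$$|Y\triangle Y'|\le2,\qquad |Y\triangle Z'|<|Y\triangle Z|,\qquad \beta(Y')+\beta(Z')\ge\beta(Y)+\beta(Z).$$

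*Proof.* If $|Y|\ne|Z|$, augment the smaller set from the larger, and delete the element used from the larger. Call the resulting sets $Y'$ and $Z'$. Both are independent, and the total weight is unchanged.

If $|Y|=|Z|$, let $i$ be an element of minimum weight in $Z\setminus Y$. Augment $Z-i$ from $Y$, obtaining

$$Z'=Z-i+j,\qquad j\in Y\setminus(Z-i)=Y\setminus Z.$$

Then augment $Y-j$ from $Z$, obtaining

$$Y'=Y-j+\ell,\qquad \ell\in Z\setminus(Y-j)=Z\setminus Y.$$

The total weight changes by $\beta_\ell-\beta_i$, which is nonnegative by the choice of $i$.

In both cases, each set changes in one or two elements, all of which lie in $Y\triangle Z$. This gives the two distance conditions. If $\mathcal F$ consists of bases, only the second case occurs, and it preserves sizes, so $Y',Z'\in\mathcal F$. ∎

The next statement contains [13, Theorem 5].

**Theorem 1.** *Let $\beta\in\mathbb R^n$. Suppose that, for every $x\in\mathcal X$, the set $\mathcal S(x)$ is the family of independent sets, or the family of bases, of a matroid on $[n]$ that may depend on $x$. Then $\mathcal R_k(x)=\mathcal R(x)$ for all $x\in\mathcal X$ and all $k\ge2$. Consequently, for $k\ge2$, problems $(\mathrm{BP}_k)$ and (BP) have the same feasible solutions, optimal solutions and optimal value.*

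*Proof.* By (1), it suffices to show that every $Y\in\mathcal R_2(x)$ lies in $\mathcal R(x)$. Choose $Z\in\mathcal R(x)$ nearest to $Y$. If $Z\ne Y$, apply Lemma 1 to $\mathcal S(x)$. Since $Y$ is 2-optimal, $\beta(Y')\le\beta(Y)$, and therefore $\beta(Z')\ge\beta(Z)$. Thus $Z'$ belongs to $\mathcal R(x)$ and is nearer to $Y$ than $Z$ is, a contradiction. ∎

**Remark 1.** Replacing $\beta$ by $-\beta$ gives the same conclusion for a minimizing follower. In particular, this proves the statement on minimum-weight bases in [13, Remark 7], which underlies the spanning tree formulations of that paper.

We next illustrate that the two exchanges in Lemma 1 need not be symmetric.

**Example 1.** Take $n=4$ and $\beta=(1,2,3,4)$. Let the independent sets be all sets of size at most two except $\{2,3\}$; these are the forests of a triangle with one doubled edge. For $Y=\{1,2\}$ and $Z=\{3,4\}$, we have $i=3$. The first augmentation may return $j=1$, giving $Z'=\{1,4\}$. The reverse exchange would produce the dependent set $\{2,3\}$. The second augmentation instead returns $\ell=4$ and $Y'=\{2,4\}$, and the total weight rises from $10$ to $11$. ∎

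The restriction $k\ge2$ in Theorem 1 cannot be weakened.

**Example 2.** Let $\mathcal S(x)=\{\emptyset,\{1\},\{2\}\}$ for all $x$, with $\beta=(2,1)$, $\alpha^1=0$ and $\alpha^2=(0,1)$. Then $\mathcal R_1(x)=\{\{1\},\{2\}\}$ and $\mathcal R(x)=\{\{1\}\}$. Hence $\eta_1^*=1>0=\eta^*$. ∎

The same construction bounds the loss of a follower who ignores small improvements. For bases, this bound is a known exercise [7, Problem 4(b)].

**Corollary 1.** *Let $\mathcal F$ and $\beta$ be as in Lemma 1, let $r$ be the size of a basis, and let $\varepsilon\ge0$. Suppose $Y\in\mathcal F$ satisfies $\beta(Y')\le\beta(Y)+\varepsilon$ for all $Y'\in\mathcal F$ with $|Y\triangle Y'|\le2$. Then $\beta(Z)\le\beta(Y)+r\varepsilon$ for all $Z\in\mathcal F$.*

*Proof.* Keep $Y$ fixed, and repeatedly replace $Z$ by the set $Z'$ constructed in Lemma 1. Each replacement lowers $\beta(Z)$ by at most $\varepsilon$. It also lowers $\max\{|Y\setminus Z|,|Z\setminus Y|\}$ by one, because the first case shrinks the larger of the two differences and the second case shrinks both. So $Z$ becomes $Y$ after at most $r$ replacements. ∎

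### 3.2 Comparison with Earlier Proofs

The table lists the ingredients that each approach uses, besides the matroid axioms, to prove the theorem for independent sets with ties and zero weights allowed.

| Approach | Ingredients |
|---|---|
| Shi, Prokopyev and Ralphs [13] | A lemma reducing to maximal sets, sorting, a first differing position, repeated augmentation, and $\beta\ge0$ |
| Symmetric exchange | Brualdi's theorem, a step for unequal sizes, and a nearest optimum |
| Weight thresholds | The identity $\beta(Y)=\int_0^\infty\lvert\{j\in Y:\beta_j\ge t\}\rvert\,dt$ for $\beta\ge0$, and repeated augmentation to extend a level set |
| Lightest element of $Y\triangle Z$ | A reduction to equal sizes, a rule for ties, and cases according to which set contains the element |
| This paper | One minimum-weight element, a step for unequal sizes, and a nearest optimum |

Our proof keeps the outline of the symmetric exchange proof and replaces Brualdi's theorem with two direct uses of (M2). That theorem is needed to make the returning element $\ell$ equal to $i$. For a linear objective, $\beta_\ell\ge\beta_i$ is enough, and this holds automatically when $i$ is lightest.

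The threshold and lightest-element arguments can also be written briefly, so the saving over them lies in ingredients more than in length. Lemma 1 asserts only a weak inequality between total weights, so ties need no attention. Transferring an element preserves the total whatever its weight, so zero and negative weights need none either.

## 4 Concluding Remarks

We derived the exactness of $(\mathrm{BP}_k)$, $k\ge2$, for matroid followers with linear objectives from at most two augmentations and the choice of a nearest optimum. Because Theorem 1 identifies the reaction sets themselves, its conclusion also holds for a pessimistic follower and for any objective of the leader. Linearity of the follower's objective is used in the cancellation that leaves $\beta_\ell-\beta_i$, and we make no claim for nonlinear lower-level objectives.
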